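# Minimax Rates for CVaR Optimisation under Homogeneous Tails

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how accurately Conditional Value at Risk (CVaR) can be optimised from $n$ samples at tail level $\beta$. The log-density is assumed homogeneous outside a fixed ball, up to an angular prefactor, with unknown Hölder shape and prefactor. The loss is Lipschitz, convex along rays and unbounded. First-order debiasing gives error $n^{-1/2}\sigma_\beta+n^{-2c}$ at fixed $\beta$ from a shape estimate of accuracy $n^{-c}$. We replace this by an explicit rate in $n$ and $\log(1/\beta)$, valid for all large $n$ and all small $\beta$. The rate is attained up to powers of $\log n$, for both the optimal value and the regret. It cannot be improved, already for a linear loss. For a unique optimal decision we also remove the condition $c>1/4$ from the central limit theorem. Finally, we show that merely asymptotic homogeneity does not suffice for such variance reduction.

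**Keywords:** Conditional Value at Risk; Debiased learning; Minimax rates; Rare events

## 1. Problem Introduction

A decision $\theta\in\Theta$ incurs a loss $\ell(X,\theta)$, where $X\in\mathbb R^d$ has law $P$. Let $v_\beta(\theta)$ be the $(1-\beta)$-quantile of the loss and $C_\beta(\theta)$ its CVaR. For $z=(u,\theta)$ put $h_z=(\ell(\cdot,\theta)-u)^+$ and $\Psi(z)=E_Ph_z(X)$. By Rockafellar & Uryasev (2000),
$$C_\beta(\theta)=\min_u F(u,\theta),\qquad F(z)=u+\beta^{-1}\Psi(z),\qquad c_\beta:=\min_\theta C_\beta(\theta). \tag{1}$$

Sample average approximation (SAA) of (1) rests on about $n\beta$ tail observations, and is unreliable for small $\beta$ (Lim *et al.* 2011). Importance sampling avoids this when $P$ is known (Deo & Murthy 2025). For unknown $P$, the note *Overcoming the Sample Complexity Barrier in Risk Analytics with Debiased Learning* (OSC 2022) fits a homogeneous log-density and corrects the plug-in value by a projected influence function. Its Theorem 3.2 states that a shape error $n^{-c}$ leads to error $O_P(n^{-1/2}\sigma_\beta+n^{-2c})$. For $c>1/4$ it states a normal limit with $\sigma_\beta^2=o(\beta^{-\varepsilon})$.

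That theorem holds $\beta$ fixed, does not track how the term $n^{-2c}$ depends on $\beta$, and has no lower bound. It therefore leaves the sample complexity open. Under Assumptions 1 and 2 below, our Theorem 3.2 gives the minimax rate jointly in $n$ and $\beta$, up to powers of $\log n$. For rough shapes this rate passes through several power laws as $n$ grows, and each calls for its own order of debiasing. Theorem 3.3 gives a normal limit for every $c>0$. Under a growth condition it allows $\beta$ to be exponentially small in a power of $n$.

Our radial model is the truncated gamma model of Wadsworth & Campbell (2024). Gupta & Deo (2026) use it to generate tail scenarios, and prove logarithmic-scale accuracy when the shape is known. Two existing ideas enter our estimator:

- Projection on higher-order scores is due to Waterman & Lindsay (1996). Bonhomme *et al.* (2024) use it to obtain the higher-order orthogonality of Mackey *et al.* (2018) in general likelihood models. At fixed $\beta$, the mechanism of Theorem 3.3 is theirs.
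- Multiresolution estimation of polynomial terms follows Kerkyacharian & Picard (1996) and Robins *et al.* (2008).

The lower bound uses moment-matching priors, as in Lepski *et al.* (1999). What is new here is the joint rate, and the way the two corrections must be combined to attain it.

## 2. Model Assumptions and Methodology

Let $d\ge2$, $m=d-1$ and $L=\log(1/\beta)$. The support of $X$ lies in a known union of orthants. Write $x=t^p\phi$ with $\|\phi\|_\infty=1$, and let $(T,\Phi)$ be the coordinates of $X$. The directions $\phi$ fill finitely many unit $m$-cubes, called patches. Lebesgue measure is $p\,t^{a-1}dt\,d\phi$, where $a=pd$.

**Assumption 1.** For known $p,s,B>0$ and $t_0\ge0$, the density of $X$ on $\{t>t_0\}$ is $w(\phi)e^{-t\lambda(\phi)}$. The functions $w,\lambda$ are at least $1/B$ and have Hölder-$s$ norm at most $B$ on each patch. The law on $\{t\le t_0\}$ is arbitrary.

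Call this class $\mathcal P$. For suitable $B$ it contains independent exponentials ($p=1$) and centred Gaussians ($p=1/2$).

**Assumption 2.** The set $\Theta\subset\mathbb R^D$ is compact, and
$$|\ell(x,\theta)-\ell(x',\theta')|\le B\|x-x'\|_\infty+B(1+\|x\|_\infty)\|\theta-\theta'\|.$$
Each $\ell(\cdot,\theta)$ is convex along rays from the origin and unbounded above on the orthants.

OSC computes its influence function in an exactly homogeneous model. Its theorem, however, assumes only that $-\log f_X$ is asymptotically homogeneous, with limit $\varphi^*$. That is too weak, even when $\varphi^*$ is known.

**Proposition 2.1.** *Let $\ell(x)=x_1$. There is a family of laws on $\mathbb R^d_+$, all with $\varphi^*(x)=\sum_ix_i$, with the following property. If any estimators satisfy $\sqrt n(\hat c-c_\beta)\Rightarrow N(0,\sigma_\beta^2)$ under every member and for every $\beta$, then some member has $\sigma_\beta^2\ge\kappa/\beta$ for all $\beta=e^{-j}$, $j\ge1$, with $\kappa>0$.*

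**Conventions.** Large constants $C$ and small constants $\kappa>0$ never depend on $n$, $\beta$ or $P\in\mathcal P$. The symbol $\asymp$ hides such constants, and $\lesssim$ also hides a fixed power of $\log n$. Throughout, $n\ge n_0$ and $\beta\le\beta_0$. We search over $\mathcal Z=[u_0,u_1L^p]\times\Theta$, with constants chosen in Lemma A.1. Put
$$\mu=m/s,\qquad \delta=n^{-1/(2+\mu)},\qquad V=L^{-m/(s\wedge1)},\qquad N=\max\{1,V\delta^{-\mu}\}.$$
Here $\delta$ is the usual nonparametric accuracy for the shape, so $c=s/(2s+m)$. The quantity $V$ is the smallest angular volume on which the tail event can concentrate. The quantity $N$ counts the smoothing cells in that volume.

**Radial projection.** Let $\gamma_y$ be the law on $(t_0,\infty)$ with density proportional to $t^{a-1}e^{-yt}$. Given $\Phi=\phi$ and $T>t_0$, the variable $T$ has law $\gamma_{\lambda(\phi)}$. On each ray, let $\Pi_y$ be the $L^2(\gamma_y)$ projection on polynomials in $t$ of degree at most $k$. We apply it to functions vanishing for $t\le t_0$, and set the result to zero there. The case $k=1$ is the analogue of the projection in OSC. For an integer $J\ge k$, define
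$$W_h(\phi)=\int|h|\,(1+t/L)^{J+1}e^{t/L}\,d\gamma_{\lambda(\phi)}.$$

**Lemma 2.2.** *Let $y,y'$ be within $1/L$ of $\lambda(\phi)$, and put $b(y')=\int(h-\Pi_yh)\,d\gamma_{y'}$. Then $b^{(j)}(y)=0$ for $j\le k$, and $|b^{(j)}(y')|\le CL^{j\vee k}W_h$ for $j\le J+1$. Moreover,*
$$|\Pi_yh|+L^{-1}|\partial_y\Pi_yh|\le CL^kW_h(1+t)^k .$$

*Proof.* The $j$th derivative of $\gamma_y$ in $y$ is $\gamma_y$ times a polynomial of degree $j$. This gives the vanishing derivatives. The coefficients of $\Pi_yh$ are the moments $\int ht^i d\gamma_y$, $i\le k$, multiplied by the inverse of a smooth, uniformly positive definite Gram matrix. The bounds follow from $d\gamma_y/d\gamma_{\lambda(\phi)}\le Ce^{t/L}$. ∎

**Pilot.** Let
$$\omega(\phi)=(\omega_0,\omega_1)(\phi)=p\,w(\phi)\int_{t_0}^\infty(1,t)\,t^{a-1}e^{-t\lambda(\phi)}dt .$$
This function is Hölder-$s$. The mean of $\gamma_y$ has negative derivative in $y$, so $(w,\lambda)$ is a smooth function of $\omega$. Write $\lambda=\Lambda(\omega)$.

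Let $H_l$ be the $L^2(d\phi)$ projection on piecewise polynomials of degree less than $s$, on cubes of side $2^{-l}/\lceil\delta^{-1/s}\rceil$. For an empirical measure $\mathbb P$, let $H_l\mathbb P(\phi)$ be the sample mean of $H_l(\phi,\Phi)(1,T)1\{T>t_0\}$, where $H_l(\cdot,\cdot)$ is the projection kernel. It is unbiased for $H_l\omega(\phi)$. Half of the data gives $\hat\omega=H_0\mathbb P$, and hence $(\hat w,\hat\lambda)$. If these are undefined, the output is arbitrary.

**Corrections.** Put
$$\Gamma(\phi,\omega')=\omega_0'\int(h_z-\Pi_{\hat\lambda(\phi)}h_z)\,d\gamma_{\Lambda(\omega')}.$$
Let $\Gamma_j(\phi)$ be its $j$th derivative in $\omega'$ at $\hat\omega(\phi)$, divided by $j!$. This is a symmetric $j$-linear form computable from the pilot. Let $\Delta=\omega-\hat\omega$. If $L\|\Delta\|_\infty\le\kappa$, Lemma 2.2 and Taylor's theorem give $\|\Gamma_j\|\le CL^jW_{h_z}$ and
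$$\Psi(z)=E_P\Pi_{\hat\lambda}h_z+\sum_{j=k+1}^J\int\Gamma_j[\Delta,\dots,\Delta]\,d\phi+O\Big((L\|\Delta\|_\infty)^{J+1}\int W_{h_z}\Big). \tag{2}$$

Set $D_0=H_0$ and $D_l=H_l-H_{l-1}$. Then $\Delta=\sum_{l\ge0}\Delta_l$, where $\Delta_l=D_l\omega-1_{\{l=0\}}\hat\omega$. From $J$ fresh subsamples form $\hat\Delta_l^{(i)}=D_l\mathbb P^{(i)}-1_{\{l=0\}}\hat\omega$, and let
$$\hat\Psi(z)=\mathbb P^{(1)}\Pi_{\hat\lambda}h_z+\sum_{j=k+1}^J\sum_{\mathbf l\in\mathcal L_j}\pi(\mathbf l)\int\Gamma_j[\hat\Delta^{(1)}_{l_1},\dots,\hat\Delta^{(j)}_{l_j}]\,d\phi. \tag{3}$$
Here $\pi(\mathbf l)$ is the number of distinct rearrangements of $\mathbf l$, and
$$\mathcal L_j=\Big\{0\le l_1\le\dots\le l_j:\ m\sum_{i<j}l_i+2s\sum_{i\le j}l_i\le\log_2N\Big\}.$$

## 3. Key Results and Implementation

For $j\ge1$ define
$$S_j=L^j\delta N^{-1/2},\qquad U_j=(L\delta)^jN^{-e_j},\qquad e_j=\frac{j}{2j+(j-1)\mu}.$$
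The rate is
$$R(n,\beta)=\min\Big\{L\delta,\ \min_{k\ge1}\max(S_k,U_{k+1})\Big\}. \tag{4}$$
The term $L\delta$ is the plug-in error. The term $S_k$ is the noise of the order-$k$ projection, and $U_{k+1}$ is the error left by the corrections.

**Proposition 3.1.** *If $N=1$, then $R=L\delta$. If $N>1$, then $L\delta\le N^{-1/\mu}$, and $U_j$ decreases for $j\ge2$. In that case let $k$ be the largest index with $S_k\le U_k$. Then $1\le k\le\lceil\mu/2\rceil$, and*
$$R=\max(S_k,U_{k+1})=\max_{j\le k+1}\min(S_j,U_j).$$

**The estimator.** Fix a large constant $C_0$.

- If $N\le(\log n)^{C_0}$, minimise (1) over $u\ge u_0$ and $\theta\in\Theta$, using the fitted tail density $\hat we^{-t\hat\lambda}$.
- Otherwise take $k$ from Proposition 3.1 and $J=\lceil\mu/2\rceil+1$. Split the second half of the data into $\lceil C\log n\rceil$ equal blocks, each of $J$ equal subsamples. Compute (3) on each block and take the median. Substitute it in (1), and minimise over an $n^{-C}$-net of $\mathcal Z$.

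Denote the resulting value and decision by $\hat c$ and $\hat\theta$.

**Theorem 3.2.** *Let $n\ge n_0$ and $\beta\le\beta_0$, with no relation assumed between them.*

*(a) Under Assumptions 1 and 2, with probability at least $1-1/n$,*
$$|\hat c-c_\beta|+\big(C_\beta(\hat\theta)-c_\beta\big)\le(\log n)^C\,L^{p-1}R(n,\beta).$$

*(b) Take support $\mathbb R^d$, loss $\ell=\theta^\top x$, decisions $\Theta=\{\pm\mathbf 1/d\}$, and $B$ sufficiently large. Every estimator $\tilde c$ and every decision rule $\tilde\theta$ satisfy*
$$\sup_{P\in\mathcal P}P\big(|\tilde c-c_\beta|\ge\kappa L^{p-1}R\big)\ge\tfrac14,\qquad \sup_{P\in\mathcal P}P\big(C_\beta(\tilde\theta)-c_\beta\ge\kappa L^{p-1}R\big)\ge\tfrac14 .$$
*This remains true for densities proportional to $e^{-t\lambda(\phi)}$ on all of $\mathbb R^d$.*

The factor $L^{p-1}$ is the order of $C_\beta-v_\beta$. Error $o(L^{p-1})$ is impossible in the worst case when $n\le L^{2+m/s}$, while $n=L^{2+m/s}(\log L)^C$ suffices. Since $c_\beta\asymp L^p$, the relative error is $\lesssim\delta$ however small $\beta$ is. Up to logarithms, debiasing improves on the plug-in rate exactly when $N\gg1$.

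The next result accepts any shape estimator. For even $n$, let $\hat\lambda^{(i)}$ be fitted on the half of the data not containing $X_i$, and put
$$\hat c_k=\min_{z\in\mathcal Z}\Big[u+\frac1{n\beta}\sum_{i=1}^n\Pi_{\hat\lambda^{(i)}}h_z(X_i)\Big].$$

**Theorem 3.3.** *Let Assumptions 1 and 2 hold. Suppose $\|\hat\lambda^{(i)}-\lambda\|_\infty=O_P(n^{-c})$ for some $c>0$, and fix $k\ge1$ with $(k+1)c>1/2$. Assume one of the following.*

*(i) The level $\beta\le\beta_0$ is fixed, and $C_\beta$ has a unique minimiser $\theta_\beta$.*

*(ii) The level $\beta=\beta_n\le\beta_0$ satisfies $C_\beta(\theta)-c_\beta\ge L^{-A}\|\theta-\theta_\beta\|^A$ on $\Theta$ for a constant $A\ge1$, and $L\le n^\kappa$ for a sufficiently small $\kappa>0$.*

*Then, with $z^*=(v_\beta(\theta_\beta),\theta_\beta)$,*
$$\frac{\sqrt n(\hat c_k-c_\beta)}{\sigma_{k,\beta}}\Rightarrow N(0,1),\qquad \sigma_{k,\beta}^2:=\beta^{-2}\operatorname{Var}(\Pi_\lambda h_{z^*})\le CL^{2k+2p-2+m/(s\wedge1)}.$$

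TABLE 1. Error bounds for $p=1$, up to powers of $\log n$.

| Method | Error bound | Range |
|---|---|---|
| SAA | $(n\beta)^{-1/2}$ | $n\beta\gg1$ |
| Plug-in | $L\delta$ | all small $\beta$ |
| First-order debiasing, (2) with $k=J=1$ | $S_1+(L\delta)^2$ | $N>(\log n)^{C_0}$ |
| Theorem 3.2, minimax | $R$ | all small $\beta$ |

**Example:** Take $p=s=1$ and $d=9$. Formula (4) has five regimes.

| Sample size | $R$ | Method |
|---|---|---|
| $n\le L^{10}$ | $Ln^{-1/10}$ | plug-in |
| $L^{10}\le n\le L^{16}$ | $L^{10/3}n^{-1/3}$ | $k=1$ |
| $L^{16}\le n\le L^{21}$ | $L^6n^{-1/2}$ | $k=2$ |
| $L^{21}\le n\le L^{32}$ | $L^{45/11}n^{-9/22}$ | $k=2$ |
| $n\ge L^{32}$ | $L^7n^{-1/2}$ | $k=3$ |

For $n\ge L^{10}$ the first-order bound is $L^2n^{-1/5}$, and the normal limit of OSC does not apply because $c=1/10$.

**Conclusion:** We have found the minimax error of CVaR optimisation under Assumptions 1 and 2 as a function of both $n$ and $\beta$. A power of $\log n$ separates the two bounds. The lower bound concerns the worst case over losses, and the estimator needs to know the constants in Assumption 1. We make no claim about its computational cost.

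## Appendix A. Proofs

### A.1. Proof of Proposition 2.1

Choose $g$ supported on $[0,1)$ with $|g|\le1$ and $\int g(x)e^{-x}dx=0\ne\int xg(x)e^{-x}dx$. For $y\in(-\frac12,\frac12)^{\mathbb N}$, consider the density
$$e^{-\sum_i x_i}\Big(1+\sum_{j\ge1}y_jg(x_1-j)\Big).$$
The perturbation of the log-density is bounded, so $\varphi^*$ is unchanged.

For $\beta=e^{-j}$ we have $v_\beta=j$. Hence $c_\beta$ is affine in $y_j$, with a nonzero slope independent of $j$. The Fisher information for $y_j$ is at most $2e^{-j}$.

In a smooth parametric model, any limit law of a $\sqrt n$-scaled estimation error is, at almost every parameter, a convolution with the efficient normal law (van der Vaart 1998, Theorem 8.9). Thus $\sigma_\beta^2\ge\kappa e^j$ for almost every $y_j$, whatever the other coordinates. By Fubini's theorem, almost every $y$ satisfies this for all $j$. ∎

### A.2. Geometry of the tail

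Write $t_u=u^{1/p}$ and $\bar G(z)=P(\ell(X,\theta)>u)$.

**Lemma A.1.** *The constants $u_0,u_1,\beta_0$ can be chosen so that the following hold for $z,z'\in\mathcal Z$.*

*(i) $h_z=0$ for $t\le2t_0$, and $\Psi(z)\asymp t_u^{p-1}\bar G(z)$. For $\beta\le\beta'\le2\beta$, we have $(v_{\beta'}(\theta),\theta)\in\mathcal Z$, $v_{\beta'}(\theta)\asymp L^p$ and $\bar G(v_{\beta'}(\theta),\theta)=\beta'$.*

*(ii) $\int W_{h_z}\le C\Psi(z)$ and $\sup W_{h_z}\le C\Psi(z)/V$. Hence $\int W_{h_z}^2\le C\Psi(z)^2/V$.*

*(iii) $\sup W_{h_z-h_{z'}}\le L^C\|z-z'\|\max(\Psi(z),\Psi(z'))$.*

*(iv) $\bar G(u+x,\theta)\le(1-xL^{-C})\bar G(u,\theta)$ for $0\le x\le1$.*

*Proof.* Suppress $\theta$, and take $u_0\ge2\max|\ell(0)|$ large. By convexity, the set $\{\ell>u\}$ meets each ray in $\{r>r_u(\phi)\}$, where $r=t^p$ and $u/(2B)\le r_u\le\infty$. For $r\ge r_u$,
$$\frac{u}{2r_u}(r-r_u)\le\ell(r\phi)-u\le B(r-r_u). \tag{5}$$
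If $\|\phi'-\phi\|_\infty\le\rho$, then $\ell(r_u(\phi)\phi')\ge u-Br_u(\phi)\rho$. Convexity along the ray $\phi'$ gives $1/r_u(\phi')\ge1/r_u(\phi)-2B\rho/u$. So $u/r_u$ is $2B$-Lipschitz in $\phi$.

Each $\theta$ has a point $x$ with $\ell(x)>\ell(0)$, and by compactness finitely many points serve all $\theta$. Convexity then gives a direction with $r_u\le Cu$. By the Lipschitz property, such a bound holds on a cube of fixed size.

Put $\tau=r_u^{1/p}$ and $G(\phi)=\gamma_{\lambda(\phi)}(t>\tau)\asymp\tau^{a-1}e^{-\lambda\tau}$. Since $\bar G=\int\omega_0G$ and $\omega_0\asymp1$, we obtain
$$e^{-C_2t_u}\le\bar G\le Ce^{-t_u/C}.$$
By (5), the loss has no atoms above $u_0$. This proves the quantile assertions for suitable $u_1,\beta_0$.

Call $\phi$ *relevant* if $\tau(\phi)\le2B(C_2+1)t_u$. In all other directions, $G$ and $W_{h_z}$ are at most $Ce^{-\tau/(2B)}\le Ce^{-t_u}\bar G$. For large $u_0$, the relevant directions therefore carry at least half of $\bar G$. In those directions $\tau\asymp t_u\le CL$, and the overshoot $t-\tau$ has uniformly exponential tails. So (5) gives
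$$\int h_z\,d\gamma_{\lambda(\phi)}\asymp W_{h_z}(\phi)\asymp t_u^{p-1}G(\phi). \tag{6}$$
Integrating proves (i) and the first part of (ii).

Around a relevant $\phi$, take a cube of side $\kappa V^{1/m}$ inside its patch. On it $\tau$ varies by $O(1)$ and $\lambda$ by $O(1/L)$, so $G\asymp G(\phi)$ there. Hence $G(\phi)\le C\bar G/V$, which completes (ii).

For (iii), bound $|h_z-h_{z'}|$ by $C(1+t^p)\|z-z'\|$ times the sum of the two tail indicators, and apply the same estimates.

For (iv), note that $r_{u+x}\ge r_u+x/B$. Thus $\tau$ increases by at least $xL^{-C}$ in relevant directions. The hazard rate of $\gamma_\lambda$ is bounded below on $t\ge\max(1,t_0)$, which gives the claim. ∎

### A.3. Proof of Proposition 3.1

If $N=1$, every $S_k$ is at least $L\delta$, so $R=L\delta$.

Let $N>1$. Since $V\le L^{-\mu}$, we have $N\le(L\delta)^{-\mu}$, and so $L\delta<1$. For $j\ge2$,
$$\mu(e_j-e_{j+1})=\frac{\mu^2}{(2j+(j-1)\mu)(2j+2+j\mu)}\le\frac12 .$$
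Therefore $U_{j+1}\le(L\delta)^{1/2}U_j$.

Next, $S_1=U_1$. For $j\ge2$, the inequality $S_j\le U_j$ reads $\delta^{1-j}\le N^{1/2-e_j}$. Together with $N\le\delta^{-\mu}$, it forces $j\le\mu/2$. This bounds $k$.

For any $k'$ and $j$, monotonicity gives $\min(S_j,U_j)\le\max(S_{k'},U_{k'+1})$. For $j=k$ and $j=k+1$, the left side equals $S_k$ and $U_{k+1}$ respectively. So $k$ attains the inner minimum in (4), and that minimum equals $\max_{j\le k+1}\min(S_j,U_j)$. Finally, $\max(S_1,U_2)\le L\delta$. ∎

### A.4. Proof of Theorem 3.2(a)

Piecewise polynomial approximation gives $\|\omega-H_l\omega\|_\infty\le C\delta2^{-ls}$. The kernel $H_l$ is bounded by $C2^{lm}\delta^{-\mu}$ and vanishes between different cells. Also $n\delta^\mu=\delta^{-2}$, and $T$ has exponential tails.

The supremum of a polynomial on a cell is controlled by its values at boundedly many points. Bernstein's inequality and a union bound therefore give $\|\Delta\|_\infty\le C\delta\log n$ with probability at least $1-1/(2n)$. Condition on such a pilot.

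**Case $N\le(\log n)^{C_0}$.** For some $\eta\le C\delta\log n$, we have $\hat w\le(1+\eta)w$ and $\hat\lambda\ge(1-\eta)\lambda$. Substitute $t'=(1-\eta)t$, and use that $h_z$ vanishes for $t\le2t_0$. For $u\ge u_0$ the plug-in functional then satisfies
$$\hat\Psi(u,\theta)\le(1+C\eta)\,E_P\big[(\ell(X,\theta)+C\eta\|X\|_\infty-u)^+;\,T>t_0\big].$$
Choose $r\asymp L^p$ with $E_P[(\|X\|_\infty-r)^+;T>t_0]\le\beta$, and evaluate at $u=v_\beta(\theta)+C\eta r$. This bounds the fitted CVaR by $C_\beta(\theta)+C\eta L^p$.

The same argument applies with the two densities exchanged, starting from the fitted minimiser over $u\ge u_0$. So the two objectives differ by at most $C\eta L^p$, uniformly in $\theta$. This suffices, because $R\ge S_1\gtrsim L\delta$.

**Case $N>(\log n)^{C_0}$.** For large $C_0$, Proposition 3.1 makes $L\|\Delta\|_\infty$ small, so (2) applies. We also have $(nV)^{-1/2}=\delta N^{-1/2}$. Fix $z$ and one block, whose subsamples have size $n'\asymp n/\log n$. All errors below are relative to $\Psi(z)$.

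By Lemmas 2.2 and A.1(ii), the first term of (3) has standard deviation $\lesssim L^k(nV)^{-1/2}=S_k$. The remainder in (2) is $\lesssim(L\delta)^{J+1}\le(L\delta)^{1+\mu/2}\le S_1$.

For the corrections we use
$$\|\Delta_l\|_\infty\lesssim\delta2^{-ls},\qquad \sup_\phi E|\hat\Delta_l^{(i)}(\phi)|^2\lesssim\delta^22^{lm}.$$
Fix an ordered tuple $\mathbf l$ of length $j$. Put $\Sigma=\sum_{i<j}l_i$ and $|\mathbf l|=\sum_{i\le j}l_i$. If the tuple is omitted from (3), it contributes bias
$$\lesssim(L\delta)^j2^{-s|\mathbf l|}. \tag{7}$$

If it is retained, its estimate is unbiased, by independence of the subsamples. Reveal the subsamples in order. The $i$th martingale difference is
$$\int K\cdot(\hat\Delta^{(i)}_{l_i}-\Delta_{l_i})\,d\phi,$$
where $K$ is $\Gamma_j$ with the estimates in the earlier slots and their means in the later slots. Since $D_{l_i}$ is an orthogonal projection, the conditional variance is at most $C\|K\|_2^2/n'$. Moreover,
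$$E\|K\|_2^2\lesssim L^{2j}\delta^{2(j-1)}2^{m\Sigma}\int W_{h_z}^2.$$
Thus a retained tuple has standard deviation
$$\lesssim(L\delta)^jN^{-1/2}2^{m\Sigma/2}. \tag{8}$$

The set $\mathcal L_j$ selects the smaller of (7) and (8). The ordering gives $|\mathbf l|\ge j\Sigma/(j-1)$. Take the geometric mean with weight $2e_j$ on (8) and weight $1-2e_j$ on (7). The resulting exponent of $2$ is at most zero, so the smaller bound is at most $U_j$.

There are $O((\log n)^j)$ tuples with $|\mathbf l|\le C\log n$, and (7) summed over the others is at most $U_j$. The root mean square relative error of (3) is therefore $\lesssim S_k+\sum_{j=k+1}^JU_j\lesssim R$.

By Chebyshev's inequality, each block has relative error at most some $\epsilon\lesssim R$ with probability at least $3/4$. The power of $\log n$ here does not depend on $C_0$, and $R\le N^{-1/\mu}$. So we may arrange $\epsilon\le1/2$. Since $L\le n$, the net has polynomial size. Hoeffding's inequality then gives relative error at most $\epsilon$ for all the medians, with probability at least $1-1/(2n)$.

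On this event, the fitted objective at a net point lies between $u+(1-\epsilon)\Psi/\beta$ and $u+(1+\epsilon)\Psi/\beta$. The lower function is minimised in $u$ at $v_{\beta/(1-\epsilon)}(\theta)$. By Lemma A.1(i), it is at least $C_\beta(\theta)-C\epsilon L^{p-1}$. At a minimiser of $F$, the upper function is at most $c_\beta+C\epsilon L^{p-1}$. By Lemma A.1(iii) and $R\ge n^{-1/2}$, moving to the nearest net point costs at most $L^{p-1}R$. Hence
$$C_\beta(\hat\theta)-C\epsilon L^{p-1}\le\hat c\le c_\beta+C(\epsilon+R)L^{p-1}.$$
Both assertions follow. ∎

### A.5. Proof of Theorem 3.2(b)

The two decisions, written $\pm$, have losses $\pm\bar x$, where $\bar x$ is the mean of the coordinates. All laws below have density proportional to $e^{-t\lambda(\phi)}$.

We construct four priors, indexed by $(i_+,i_-)\in\{0,1\}^2$, whose data laws are within $0.1$ in total variation. For some number $c^\circ$ and gap $g>0$, the following will hold with prior probability at least $0.95$:

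- $c_\beta\le c^\circ$ under $(0,0)$, and $c_\beta\ge c^\circ+g$ under $(1,1)$;
- $C_\beta(+)\ge C_\beta(-)+g$ under $(1,0)$, and the reverse under $(0,1)$.

An estimate with error below $g/2$, or a decision with regret below $g/2$, then yields a test between two priors. The two error probabilities of any test sum to at least $0.9$. So either procedure fails with probability at least $0.4$ under some law in the construction.

**Base law.** Let $\lambda_0=1$ if $s\ge1$, and $\lambda_0=1+\min_\pm\|\phi\mp\mathbf 1\|_\infty^s$ if $s<1$. Call the corresponding law $P_0$. Let $Q$ be a cube of side $\rho=V^{1/m}$ in one patch, with vertex $\mathbf 1$.

Consider $\lambda=\lambda_0-\alpha\chi$, where $0\le\alpha\le1/2$, $0\le\chi\le1$ and $\chi=1$ on $Q$. For decision $+$, the crossing point on a ray with $\bar\phi>0$ is $\tau=t_u\bar\phi^{-1/p}$. For $t_u\asymp L$,
$$\lambda\tau\ge(1-\alpha)t_u\big(1+\kappa\|\phi-\mathbf 1\|_\infty^{s\wedge1}\big),\qquad \lambda\tau\le(1-\alpha)t_u+C\ \text{ on }Q .$$
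Integrating $G\asymp\tau^{a-1}e^{-\lambda\tau}$ and using (6), we get
$$\bar G\asymp Vt_u^{a-1}e^{-(1-\alpha)t_u},\qquad \int h_z\,d\gamma_{\lambda(\phi)}\asymp\Psi(z)/V\ \text{ on }Q. \tag{9}$$

**The bound $S_1$.** Put $b=\max(\rho,\delta^{1/s})$ and $\epsilon=\eta\delta N^{-1/2}$, with $\eta$ a small constant. Let $\chi_\pm$ be smooth bumps of scale $b$, equal to one within distance $b$ of $\pm\mathbf 1$ and zero beyond $2b$. Use the four shapes $\lambda_0-\epsilon\chi$ with $\chi=i_+\chi_++i_-\chi_-$.

These laws lie in $\mathcal P$, because $\epsilon\le\eta b^s$. Their $n$-sample Kullback–Leibler divergences are at most $Cn\epsilon^2b^m=C\eta^2$.

Along the path $\lambda_0-\alpha\chi$, $0\le\alpha\le\epsilon$, the envelope theorem applied to (1) gives
$$\partial_\alpha C_\beta(+)=\beta^{-1}E\big[(\bar X-v_\beta)^+\big(\chi(\Phi)T-E[\chi(\Phi)T]\big)\big].$$
If $i_+=1$, then (9) and Lemma A.1(i) bound this below by $\kappa L^p-CL^{p-1}$. If $i_+=0$, it is nonpositive, since $\chi$ vanishes where $\bar x>0$. The same holds for decision $-$.

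We obtain the gap $g=\kappa L^p\epsilon\asymp L^{p-1}S_1$. This settles the case $N=1$.

**The bound $\min(S_j,U_j)$.** Let $N>1$ and $2\le j\le k+1$. Define $\epsilon_j\le\delta$ by $(L\epsilon_j)^j=\min(S_j,U_j)$. We may assume that this quantity exceeds $A'S_1$ for a large constant $A'$, since otherwise the previous bound suffices. The definitions give
$$nV\epsilon_j^{2j}\le1,\qquad nV\epsilon_j^{2j}(n\epsilon_j^\mu)^{j-1}\le1. \tag{10}$$

Divide $Q$ into $M$ cubes $I$ of side $b\in[\epsilon_j^{1/s}/2,\epsilon_j^{1/s}]$. Then $M=V/b^m\ge N$. Divide $-Q$ in the mirror-image way. Let $0\le\chi_I\le1$ be rescaled copies of a smooth bump, supported inside $I$ and equal to one on half its volume. With $\epsilon=\eta\epsilon_j$, take
$$\lambda_\xi=\lambda_0+\epsilon\sum_I\xi_I\chi_I .$$
The variables $\xi_I\in[0,1]$ are independent, with law $\nu_{i_\pm}$ on the cells of $\pm Q$. The law $\nu_1$ puts mass $1/2$ at zero, and further mass $2^{-j}\binom ji$ at $i/j$ for each even $i\le j$. The law $\nu_0$ is defined in the same way with odd $i$. Thus
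$$\int e^{-x\xi}\,d(\nu_1-\nu_0)=2^{-j}(1-e^{-x/j})^j, \tag{11}$$
and the moments of order less than $j$ agree. The resulting laws $P_\xi$ lie in $\mathcal P$. Let $\tilde P_\xi=e^{-t(\lambda_\xi-\lambda_0)}P_0$ be their unnormalised versions.

*Closeness of the data laws.* Replace the sample by a Poisson process with intensity $2n\tilde P_\xi$. It has at least $n$ points with probability at least $0.99$. Given their number, the points are i.i.d. from $P_\xi$. This replacement therefore costs at most $0.01$ in the failure probability, and it makes the cells independent.

In one cell, let $\mathcal R(y)$ be the likelihood ratio for $\epsilon\xi_I=y$ against $y=0$. Then
$$E_0[\mathcal R(y)\mathcal R(y')]=\exp\Big(2n\int_{\{\phi\in I\}}(e^{-y\chi_It}-1)(e^{-y'\chi_It}-1)\,dP_0\Big).$$
Put $\bar n=nb^m$ and $r=(16+\bar n)^{-1/2}$. The right side is analytic for complex $|y|,|y'|\le r$, and differs there from $1$ by at most $C\bar nr^2$. Also $\epsilon\le r/2$ for small $\eta$, because $\bar n\epsilon_j^2\le1$.

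Integrate its power series against $(\nu_1-\nu_0)^{\otimes2}$. Only terms of degree at least $j$ in each variable survive. Cauchy's estimates give
$$E_0\Big[\Big(\int\mathcal R(\epsilon\xi)\,d(\nu_1-\nu_0)\Big)^2\Big]\le C\bar n\epsilon^{2j}(16+\bar n)^{j-1}.$$
Both mixture likelihood ratios are at least $1/2$, because of the atom at zero. So the same bound controls their squared Hellinger distance. Summing over cells and using (10) gives $C\eta^{2j}$. We fix $\eta$ so that the total variation is at most $0.1$.

*Separation.* Since $L\epsilon\le1$, the tails of $P_\xi$ and $P_0$ are comparable when $t_u\asymp L$. By (9), all their $\beta$-quantiles lie in one interval $\mathcal U$ on which $t_u$ varies by $O(1)$. On this interval $\Psi\asymp\beta L^{p-1}$.

Let $\tilde\Psi_\xi(u)=\int(\bar x-u)^+d\tilde P_\xi$, and let $\bar\Psi_i$ be its prior mean when $i_+=i$. By (9) and (11),
$$\bar\Psi_1-\bar\Psi_0\ge\kappa\beta L^{p-1}(L\epsilon)^j\quad\text{on }\mathcal U. \tag{12}$$

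As $\xi_I$ varies, its cell changes $\tilde P_\xi(\bar x>u)$ by at most $C\epsilon b^m\int_{t_u}^\infty t^ae^{-t}dt$. By independence, the standard deviation of this tail mass is at most $\sqrt M$ times that bound. Integrating over $u\ge\min\mathcal U$ and using (9) gives
$$E\sup_{\mathcal U}|\tilde\Psi_\xi-\bar\Psi_{i_+}|\le C\beta L^p\epsilon M^{-1/2}.$$
Similarly, let $\bar Z$ be the mean total mass of $\tilde P_\xi$ under prior $(0,0)$. Under each prior, the mean distance of the total mass from $\bar Z$ is at most $C(\epsilon^j+\epsilon M^{-1/2})$, by (11) and independence.

Define $\bar c_i=\min_{u\in\mathcal U}[u+\bar\Psi_i(u)/(\beta\bar Z)]$. By (12), $\bar c_1-\bar c_0\ge\kappa L^{p-1}(L\epsilon)^j$. By the fluctuation bounds and symmetry,
$$E|C_\beta(\pm)-\bar c_{i_\pm}|\le CL^{p-1}(L\epsilon M^{-1/2}+\epsilon^j)\le CL^{p-1}(S_1+\epsilon^j).$$
For large $A'$ and small $\beta_0$, this is an arbitrarily small fraction of $\bar c_1-\bar c_0$. Markov's inequality gives the required separation with $g=(\bar c_1-\bar c_0)/2$.

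Proposition 3.1 now completes the proof. ∎

### A.6. Proof of Theorem 3.3

Take $J=k$. Work on the event that both pilots have error at most $A'n^{-c}\le1/L$, whose probability is close to one for large $A'$. Write $\mathbb P_n$ for the empirical measure, and put
$$Y(h)=\frac1n\sum_i\Pi_{\hat\lambda^{(i)}}h(X_i)-Ph=(\mathbb P_n-P)\Pi_\lambda h+Y'(h).$$

By Lemma 2.2, each half of the sample has conditional bias at most $L^Cn^{-(k+1)c}\sup W_h$. The same lemma gives $|\Pi_{\hat\lambda}h-\Pi_\lambda h|\le L^Cn^{-c}(1+t)^k\sup W_h$. Fix $q>D+1$, and apply the Marcinkiewicz–Zygmund inequality on each half, conditionally on its pilot. On our event,
$$\|Y(h)\|_q\le L^Cn^{-1/2}\sup W_h,\qquad \|Y'(h)\|_q\le L^Cn^{-1/2-\eta}\sup W_h, \tag{13}$$
where $\eta=\min\{c,(k+1)c-\frac12\}>0$.

By Lemma A.1(ii) and (iii), the map $z\mapsto h_z/\Psi(z)$ is bounded by $L^C$ and is $L^C$-Lipschitz in the norm $\sup W_h$. Set $Y_z=Y(h_z/\Psi(z))$.

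We use the following chaining bound (van der Vaart & Wellner 1996, Corollary 2.2.5). Suppose a continuous process on a bounded subset of $\mathbb R^{D+1}$ has $L^q$ increments at most $K\|z-z'\|$, with $q>D+1$. Then its oscillation has $L^q$ norm at most $CK$ times the diameter. Hence, for deterministic $\rho>0$,
$$\sup_{\mathcal Z}|Y_z|=O_P(L^Cn^{-1/2}),\qquad \sup_{\|z-z^*\|\le\rho}|Y_z-Y_{z^*}|=O_P(L^C\rho\,n^{-1/2}). \tag{14}$$

The fitted objective is $F+\Psi Y_z/\beta$, and $0\le\Psi/\beta\le F$. Its minimiser $\hat z$ therefore satisfies $F(\hat z)-c_\beta=O_P(L^Cn^{-1/2})$.

Since $\partial_uF=1-\bar G/\beta$, Lemma A.1(iv) gives
$$F(u,\theta_\beta)-c_\beta\ge L^{-C}\min(|u-v_\beta(\theta_\beta)|,1)^2 .$$
In case (i), $z^*$ is thus the unique minimiser of $F$, and $\hat z\to z^*$ in probability. In case (ii), the growth condition gives $\|\hat\theta-\theta_\beta\|=O_P(L^Cn^{-1/C})$. Lemma A.1(iii) then bounds $F(\hat u,\theta_\beta)-c_\beta$ by a term of the same form. The last display yields $\|\hat z-z^*\|=O_P(L^Cn^{-1/C})$.

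Comparing the two minimisers gives
$$\beta^{-1}\Psi(\hat z)Y_{\hat z}\le\hat c_k-c_\beta\le\beta^{-1}\Psi(z^*)Y_{z^*}.$$
Also $\beta^{-1}|\Psi(\hat z)-\Psi(z^*)|\le F(\hat z)-c_\beta+\|\hat z-z^*\|$. With (13) and (14), this shows
$$\hat c_k-c_\beta=\beta^{-1}(\mathbb P_n-P)\Pi_\lambda h_{z^*}+r_n .$$
The remainder $r_n$ is $o_P(n^{-1/2})$ in case (i), and $O_P(L^Cn^{-1/2-1/C})$ in case (ii).

Lemmas 2.2 and A.1 give the stated upper bound on $\sigma_{k,\beta}^2$. They also bound the fourth moment of $\Pi_\lambda h_{z^*}/\beta$ by $L^C$. For a lower bound on the variance, note that $h_{z^*}$ is supported on $t\ge\kappa L$. On every ray, therefore,
$$\operatorname{Cov}_{\gamma_\lambda}(\Pi_\lambda h_{z^*},T)=\operatorname{Cov}_{\gamma_\lambda}(h_{z^*},T)\ge\int h_{z^*}\,d\gamma_\lambda .$$
Cauchy–Schwarz, first on each ray and then over directions, gives $\sigma_{k,\beta}^2\ge\kappa L^{2p-2}$. When $L$ is bounded by a sufficiently small power of $n$, the remainder is negligible and Lyapunov's condition holds. ∎

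## References

Bonhomme, S., Jochmans, K., & Weidner, M. 2024. A Neyman-orthogonalization approach to the incidental parameter problem in likelihood models. *arXiv:2412.10304*.

Deo, A., & Murthy, K. 2025. Achieving efficiency in black-box simulation of distribution tails with self-structuring importance samplers. *Operations Research*, **73**(1), 325–343.

Gupta, M., & Deo, A. 2026. An extreme value perspective on learning stress laws. *arXiv:2607.10700*.

Kerkyacharian, G., & Picard, D. 1996. Estimating nonquadratic functionals of a density using Haar wavelets. *Annals of Statistics*, **24**(2), 485–507.

Lepski, O., Nemirovski, A., & Spokoiny, V. 1999. On estimation of the $L_r$ norm of a regression function. *Probability Theory and Related Fields*, **113**, 221–253.

Lim, A. E. B., Shanthikumar, J. G., & Vahn, G.-Y. 2011. Conditional value-at-risk in portfolio optimization: Coherent but fragile. *Operations Research Letters*, **39**(3), 163–171.

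Mackey, L., Syrgkanis, V., & Zadik, I. 2018. Orthogonal machine learning: Power and limitations. *International Conference on Machine Learning*.

OSC. 2022. *Overcoming the Sample Complexity Barrier in Risk Analytics with Debiased Learning*. Unsigned manuscript.

Robins, J., Li, L., Tchetgen, E., & van der Vaart, A. 2008. Higher order influence functions and minimax estimation of nonlinear functionals. *IMS Collections*, **2**, 335–421.

Rockafellar, R. T., & Uryasev, S. 2000. Optimization of conditional value-at-risk. *Journal of Risk*, **2**, 21–42.

van der Vaart, A. W. 1998. *Asymptotic Statistics*. Cambridge University Press.

van der Vaart, A. W., & Wellner, J. A. 1996. *Weak Convergence and Empirical Processes*. Springer.

Wadsworth, J. L., & Campbell, R. 2024. Statistical inference for multivariate extremes via a geometric approach. *Journal of the Royal Statistical Society B*, **86**(5), 1243–1265.

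Waterman, R. P., & Lindsay, B. G. 1996. Projected score methods for approximating conditional scores. *Biometrika*, **83**(1), 1–13.
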